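\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HU}{\mathcal{HU}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathop{\mathrm{E}}\nolimits}
\newcommand{\p}[1]{\mathit{#1}}

\title{On constraint solving by finite failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic program may define its relations correctly and still diverge on a conjunction of atoms that has no solution. Whether this can be avoided depends on how data are represented by terms. We ask for which domains (countable structures with finitely many relations) some representation and some program make every unsolvable conjunction fail, under Kunen semantics over an infinite alphabet.

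For computable domains and representations we give an exact answer. Definite programs, and programs that select only ground negative literals, have the power of an effective sequence of homomorphisms into finite structures. Normal programs can in addition compare finitely many names attached to each element, and nothing more. For an abelian group with arbitrary further relations, both kinds of homomorphisms exist, effectiveness aside, exactly when all sets defined by conjunctions and projections are closed in the Bohr topology. From this we classify all fragments of linear arithmetic that contain addition, over the integers and over the rationals. For instance, linear equations with two-sided non-strict bounds have a complete definite program. No representation gives one, even with negation, for addition with disequality, for addition of natural numbers, or for list concatenation.
\end{abstract}

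\noindent
This paper determines which constraint domains can be programmed in pure logic, so that finite failure detects every unsolvable conjunction of constraints. We call such a program a solver. The programmer may choose the representation of data, the auxiliary predicates, and the behaviour on terms that represent nothing. The negative results are proved for Kunen semantics, so they cover SLDNF-resolution under every selection rule, and also constructive negation. The positive results use SLDNF-resolution only.

Theorem~\ref{th:main} characterizes the computable domains that have a solver under a computable representation. Its condition mentions neither programs nor terms. For domains that include an abelian group operation, Theorem~\ref{th:bohr} turns the non-effective part of the condition into a topological one. Theorem~\ref{th:elim} removes negation from the solvers of Theorem~\ref{th:main} for such domains, at the price of a representation that may not be computable. Theorem~\ref{th:arith} settles linear arithmetic.

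We first explain the problem and discuss earlier work. After the preliminaries we introduce solvers and abstractions. Then we show what can be extracted from any solver, and how solvers can be constructed. The last two technical sections deal with addition. Three longer proofs are given in the supplementary material. The reader is expected to know the basic theory of negation in logic programming.

\section{Solving constraints by logic programs}

Drabent (2025) shows how to derive, from an approximate specification, a normal program that is correct and semi-complete. Such a program gives the required results for the queries on which it does not diverge. Avoiding divergence is left to the programmer. Also, a specification consists of Herbrand interpretations, so a representation of data has been chosen before the method starts. These two informal steps are related.

\begin{example}\label{ex:odd}
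Let $i\in\NN$ be represented by $s^i(0)$. No program that is correct for odd and even numbers makes the query $\p{odd}(X),\p{even}(X)$ fail. Indeed, by (K1) and (K2) of Section~\ref{sec:prel}, failure would give a Boolean combination of patterns that separates the odd numerals from the even ones. But a pattern contains finitely many numerals, or almost all of them.

Now represent $i$ by $[b,s^i(0)]$, where $b$ is the parity of $i$. With the facts $\p{odd}([1,\_])$ and $\p{even}([0,\_])$ the query fails at once.
\end{example}

So divergence is sometimes caused by the representation. We want to know when it is caused by the domain itself.

\paragraph{Computability is not the issue.}
Definite programs compute all computable functions (T\"arnlund 1977). So any decision procedure can be run on a ground encoding of a whole conjunction. Here each constraint is a separate atom, and the atoms communicate through shared variables only. This is how constraints are used in constraint logic programming (Jaffar and Lassez 1987), where the solver is supplied from outside the logic.

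Kiselyov et al.\ (2008) give pure arithmetic predicates that terminate on single atoms, under conditions on shared variables. They point to Hilbert's tenth problem as a limit for conjunctions. We will see that the limit is met already at decidable problems. Bruynooghe et al.\ (1999) use finite models to prove that a query has no answers for a given definite program. We show that, across all programs and representations, finite failure of definite programs is equivalent to an argument by finite structures.

\section{Preliminaries}\label{sec:prel}

\paragraph{Basic notions.}
Our terminology follows Apt and Bol (1994). Programs are finite and normal, unless they are called definite. As in Kunen (1987), the alphabet is countable and has infinitely many function symbols of each arity. $\HU$ is the set of ground terms. Inside programs, numbers are written as numerals $s^i(0)$. A \emph{pattern} is the set of ground instances of a tuple of terms; we identify it with the tuple. Maps are applied to tuples coordinatewise.

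\paragraph{Kunen semantics.}
Given a program $P$, a ground atom $A$ is \emph{true} if $\p{comp}(P)\models_3 A$. A query $Q$ is \emph{false} if $\p{comp}(P)\models_3\forall\neg Q$. The completion includes the equality theory CET of Clark (1978). It says that function symbols are injective, have disjoint ranges, and create no cycles.

Let $\Phi^n$ be the 3-valued Herbrand interpretation obtained by $n$ applications of Fitting's operator for $P$ to the everywhere undefined interpretation. Let $N_n(r)$ be the set of tuples $\bar t$ such that $r(\bar t)$ is not false in $\Phi^n$. We use two known results.

\begin{itemize}
\item[(K1)] A sentence is a 3-valued consequence of $\p{comp}(P)$ iff it is true in $\Phi^n$ for some $n\in\NN$ (Kunen 1987).
\item[(K2)] The first-order theory of the algebra $\HU$ is decidable, and each relation definable in it is a Boolean combination of finitely many patterns (Kunen 1987; Maher 1988).
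\end{itemize}

Unfolding the completion $n$ times gives a first-order definition of $N_n(r)$. So a Boolean combination describing $N_n(r)$ can be computed, and the true atoms can be enumerated. For a definite program, unfolding gives $N_n(r)$ as a finite union of patterns.

\paragraph{SLDNF-resolution.}
A selected literal $\neg A$ is removed if $A$ finitely fails. It makes the node fail if $A$ succeeds with a most general answer. This version is among those admitted by Drabent (2025), and it is sound for Kunen semantics. We say that a query \emph{fails safely} if it has a finitely failed tree in which all selected negative literals are ground.

\section{Specifications for abstract data}

A \emph{domain} $\D$ is a countably infinite set $D$ with finitely many relations $r^\D$ of positive arities. It is \emph{computable} if $D$ is identified with $\NN$ and the relations are decidable. A \emph{constraint} is a conjunction of atoms $r(u_1,\ldots,u_m)$, where each $u_i$ is a variable or an element of $D$ (a \emph{parameter}). It is \emph{solvable} if some values of its variables make it hold in $\D$. Negated relations, when wanted, are included in the domain as further relations.

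A \emph{representation} is an injective map $e\colon D\to\HU$. By $Q^e$ we mean the constraint $Q$ with each parameter $d$ replaced by $e(d)$. We put $S_e=\{\,r(e(\bar d))\mid \bar d\in r^\D\,\}$, where $r$ ranges over the relations of $\D$.

\begin{definition}[Solver]
A program is a \textbf{solver} for $\D$ under $e$ if all atoms of $S_e$ are true, and $Q^e$ is false for each unsolvable constraint $Q$. The solver is \textbf{safe} if each such $Q^e$ fails safely.
\end{definition}

To compare with Drabent (2025), take any approximate specification $(\p{Snf},\p{St})$ such that $S_e\subseteq\p{Snf}$ and $\p{St}\models\neg Q^e$ for all unsolvable $Q$. A program that is complete for the queries $Q^e$ with respect to it is a solver. If an element has several representing terms, we may pick one of them. Thus our negative results apply to all such specifications.

We now describe the information that a solver is able to use. Fix a finite set $K$ of \emph{colours} and a \emph{width} $w\geq0$. A \emph{label} is an element of $K\times\NN^w$. Its last $w$ entries are its \emph{names}. A \emph{labelling} is a map into labels. Two tuples of labels are \emph{similar} if a permutation of $\NN$, applied to all names, turns one into the other. For each length there are finitely many similarity classes.

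\begin{definition}[Abstraction]
An \textbf{abstraction} $\alpha$ of $\D$ consists of a labelling $h$ of $D$ and, for each $r$, a relation $r^\alpha\supseteq h(r^\D)$ on labels that is closed under similarity. It is \textbf{finite} if its width is $0$. It \textbf{refutes} a constraint if the constraint, with each parameter $d$ replaced by $h(d)$, has no solution in the relations $r^\alpha$.
\end{definition}

Only unsolvable constraints can be refuted. We say that $\D$ has \emph{enough (finite) abstractions} if each unsolvable constraint is refuted by some (finite) abstraction. A sequence $\alpha_0,\alpha_1,\ldots$ refutes a constraint if one of its members does. The sequence is \emph{effective} if the colours, the width and the similarity classes forming each $r^{\alpha_n}$ can be computed from $n$, and the label of $d$ from $n$ and $d$. It is then decidable whether $\alpha_n$ refutes a given constraint.

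\begin{example}\label{ex:neq}
In $(\ZZ,+)$, the constraint $X+X=Y,\ X+Y=1$ is refuted by the finite abstraction that takes residues modulo $3$.

In $(\NN,\neq)$, no finite abstraction refutes $X\neq X$, because two numbers get the same colour. Giving each number itself as a name refutes all unsolvable constraints.
\end{example}

Finite abstractions are close to the colourings by which Taylor (1969) studied compact relational structures. Labels compared by equality appear in adjacency labelling of graphs (Harms et al.\ 2022), and in trace definability over a pure set (Walsberg 2021; Bodirsky et al.\ 2025). There the labels decide the relations on given elements. An abstraction must also rule out assignments of labels that come from no elements.

\section{Existence of solvers}

\subsection{The characterization}

The next two lemmas are proved in the supplementary material. In both, $P$ is a program, and $e\colon D\to\HU$ is a map, not necessarily injective, such that all atoms of $S_e$ are true.

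\begin{lemma}\label{lem:extract}
Some sequence of abstractions refutes every constraint $Q$ for which $Q^e$ is false. If $P$ is definite, the abstractions can be taken finite. If $e$ is computable, the sequence is effective, uniformly in $P$ and $e$.
\end{lemma}

\begin{lemma}\label{lem:safe}
Some sequence of finite abstractions refutes every constraint $Q$ for which $Q^e$ fails safely. If $e$ is computable, the sequence is effective.
\end{lemma}

The first consequence is immediate, and needs no assumption of computability.

\begin{theorem}[Necessary condition]\label{th:nec}
A domain with a solver, under any representation, has enough abstractions. A domain with a definite or safe solver has enough finite abstractions.
\end{theorem}

\begin{theorem}[Existence of solvers]\label{th:main}
Let $\D$ be computable, and consider computable representations.
\begin{enumerate}
\item $\D$ has a solver iff some effective sequence of abstractions refutes all its unsolvable constraints.
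\item $\D$ has a definite solver iff it has a safe solver iff some effective sequence of finite abstractions refutes all its unsolvable constraints.
\end{enumerate}
In both cases the solver can be chosen so that all unsolvable constraints finitely fail under SLDNF-resolution.
\end{theorem}

\begin{proof}
The two lemmas lead from solvers to sequences. Conversely, given an effective sequence, we can list the unsolvable constraints, and find for each of them the first member that refutes it. Theorem~\ref{th:constr} below provides the solver. For finite abstractions it is definite, and so its finitely failed trees are safe.
\end{proof}

Thus negation of ground atoms gives no new solvable domain, and constructive negation gives none beyond SLDNF-resolution. The two cases do differ, by Example~\ref{ex:neq}.

\subsection{Domains without solvers}

From now on, a set $X\subseteq D^m$ is called \emph{definable} if it consists of the values that $m$ distinct variables of some constraint take in its solutions.

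\begin{lemma}\label{lem:sep}
Let $\D$ have enough abstractions, and let $X,Y\subseteq D^m$ be disjoint definable sets. Then, for some labelling $h$, no tuple of $h(X)$ is similar to a tuple of $h(Y)$.
\end{lemma}

\begin{proof}
Take defining constraints $Q_X,Q_Y$ that share just the $m$ distinguished variables. Their conjunction is unsolvable. Let $\alpha$, with labelling $h_0$, refute it. Obtain $h(d)$ by appending to $h_0(d)$ the names of $h_0(c)$, for all parameters $c$ of the conjunction.

Suppose that a permutation $\pi$ maps $h(\bar x)$ to $h(\bar y)$, where $\bar x\in X$ and $\bar y\in Y$. Then $\pi$ fixes the labels of the parameters. Let $\sigma_X,\sigma_Y$ be solutions giving $\bar x,\bar y$. The assignments $\pi h_0\sigma_X$ and $h_0\sigma_Y$ agree on the shared variables. Together they solve the conjunction in $\alpha$, a contradiction.
\end{proof}

The next proof uses the familiar fact that equality cannot express an order (cf.\ Harms et al.\ 2022).

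\begin{theorem}[Order]\label{th:order}
Let $X,Y$ be disjoint definable sets. Assume that for each $N$ there are tuples $a_1,\ldots,a_N,b_1,\ldots,b_N$ with $(a_i,b_j)\in X$ for $i<j$, and $(a_i,b_j)\in Y$ for $i>j$. Then $\D$ has no solver under any representation.
\end{theorem}

\begin{proof}
Otherwise take $h$ from Theorem~\ref{th:nec} and Lemma~\ref{lem:sep}. Colour each pair $i<j$ by the similarity class of $h(a_i,b_i,a_j,b_j)$. For large $N$, Ramsey's theorem gives three indices, say $1,2,3$, all of whose pairs have the same colour. In particular, $h(a_1,b_1)$ is similar to $h(a_2,b_2)$.

Let $x_i$ be the name at a fixed position of $h(a_i)$, and $y_i$ the name at a fixed position of $h(b_i)$. If $x_1=y_2$, then $x_1=y_3=x_2$. So $x_2=y_2$, hence $x_1=y_1$, and therefore $x_2=y_1$. The converse is symmetric. Thus $h(a_1,b_2)$ is similar to $h(a_2,b_1)$, a contradiction.
\end{proof}

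\begin{example}
No infinite strict linear order has a solver. Neither has $(\NN,+)$, as $x\leq y$ and $y+1\leq x$ are definable in it. The same argument, applied to lists $[a,\ldots,a]$, excludes list concatenation. List membership together with non-membership is excluded by taking $a_i=i$ and $b_j=[0,\ldots,j-1]$.
\end{example}

\section{Systematic construction of solvers}

To build a solver, it suffices to know the size of a refuting abstraction.

\begin{theorem}[Construction]\label{th:constr}
Let $\D$ be computable. Assume that
\begin{itemize}
\item[\rm(A)] some algorithm lists the unsolvable constraints, and
\item[\rm(B)] from each unsolvable $Q$ one can compute $k$ and $w$ such that $Q$ is refuted by an abstraction $\alpha_Q$ with $k$ colours and width $w$.
\end{itemize}
Then $\D$ has a solver under some representation $e$, and each unsolvable $Q^e$ finitely fails under SLDNF-resolution. If $w$ is always $0$, the solver is definite. If the relations and the labelling of $\alpha_Q$ can be computed from $Q$, then $e$ is computable.
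\end{theorem}

The rest of this section proves the theorem. An element $d\in\NN$ will be represented by a list of length $d$, which holds its labels in the first $d$ abstractions. The program inspects these lists level by level.

\paragraph{The representation.}
If all constraints are solvable, the facts $r(\_,\ldots,\_)$ form a solver. Otherwise list the unsolvable constraints as $Q_0,Q_1,\ldots$, each infinitely often. Let $k_n,w_n$ be the numbers for $Q_n$, and let $h_n$ be the labelling of $\alpha_{Q_n}$. Let $D_n$ consist of $0,\ldots,n$ and the parameters of $Q_n$.

A \emph{candidate} of level $n$ consists of relations $r^\gamma$ on labels with $k_n$ colours and width $w_n$, closed under similarity, and a labelling $g$ of $D_n$ with names below $w_n|D_n|$. We require that $Q_n$, with its parameters labelled by $g$, has no solution in these relations. The candidates of level $n$ form a finite list, computable from $n$.

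After permuting the names of $h_n$, the abstraction $\alpha_{Q_n}$ with $g=h_n|_{D_n}$ is a candidate. Let $i_n$ be its number. Writing labels as lists of numerals, put
\[
e(d)=[\,[i_0\,|\,h_0(d)],\ \ldots,\ [i_{d-1}\,|\,h_{d-1}(d)]\,].
\]
This is injective, and it is computable if the abstractions are. The program will not depend on the numbers $i_n$ or the labellings $h_n$.

\paragraph{The program.}
For an $m$-ary relation $r$ and a level $n$ we define a finite set of terms, the \emph{cases}. Let $\langle d\rangle$ stand for a list of $d$ fresh variables.

There is a case $[\p{stop},[\langle d_1\rangle,\ldots,\langle d_m\rangle]]$ for each $\bar d\in r^\D$ with $\max_j d_j=n$.

The other cases have the form $[\p{go},[t_1,\ldots,t_m],\Delta]$. Choose a candidate of level $n$, with number $i$. Choose a proper subset $I$ of $\{1,\ldots,m\}$, and elements $d_j\leq n$ for $j\in I$. Choose a similarity class in $r^\gamma$ that has a tuple $\bar\lambda$ with $\lambda_j=g(d_j)$ for $j\in I$, and fix one such tuple. Write the names occurring in these $g(d_j)$ as numerals. Write the other names of $\bar\lambda$ as variables, one for each name. Let $\Delta$ list all pairs $[u,v]$ of distinct names so written. Put
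\[
t_j=\langle d_j\rangle\ \text{ for } j\in I,\qquad
t_j=[\,\underbrace{\_,\ldots,\_}_{n},\,[i\,|\,\lambda_j]\mid\_\,]\ \text{ for } j\notin I.
\]

The program consists of the following clauses, with one clause of the first form for each relation $r$. The auxiliary predicate symbols are new.
\[
\begin{array}{l}
r(X_1,\ldots,X_m)\gets \p{run}(r,0,[X_1,\ldots,X_m]).\\
\p{run}(R,N,\p{Xs})\gets \p{case}(R,N,[\p{stop},\p{Xs}]).\\
\p{run}(R,N,\p{Xs})\gets \p{case}(R,N,[\p{go},\p{Xs},\p{Ps}]),\ \p{apart}(\p{Ps}),\ \p{run}(R,s(N),\p{Xs}).\\[.6ex]
\p{apart}([\,]).\qquad
\p{apart}([[U,V]|\p{Ps}])\gets\neg\p{eq}(U,V),\ \p{apart}(\p{Ps}).\qquad \p{eq}(U,U).\\[.6ex]
\p{case}(R,N,C)\gets\p{table}(R,N,\p{Gs}),\ \p{member}(G,\p{Gs}),\ \p{build}(G,\_,C).\\
\p{build}(\p{gr}(T),\_,T).\qquad \p{build}(v(I),E,T)\gets\p{nth}(I,E,T).\\
\p{build}(\p{cons}(G,H),E,[T|U])\gets\p{build}(G,E,T),\ \p{build}(H,E,U).\\
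\p{nth}(0,[T|\_],T).\qquad \p{nth}(s(I),[\_|E],T)\gets\p{nth}(I,E,T).
\end{array}
\]
Here $\p{member}$ is the usual procedure. The definite procedure $\p{table}$ simulates a deterministic machine that computes, from $r$ and $n$, the list of ground descriptions of the cases. So a call $\p{case}(r,n,t)$ terminates under leftmost selection, and its answers unify $t$ with fresh variants of the cases. If all widths are $0$, each $\Delta$ is empty. We then drop $\p{apart}$ and $\p{eq}$, and the program is definite.

\paragraph{Success.}
Let $\bar d\in r^\D$. At each level $n<\max_j d_j$, the tuple $e(\bar d)$ matches a go case for the candidate $i_n$ and $I=\{j\mid d_j\leq n\}$. The pairs in $\Delta$ become pairs of distinct numerals. At level $\max_j d_j$ a stop case applies. So all atoms of $S_e$ are true.

Conversely, an atom $r(\bar t)$ can succeed only through a stop case. Its arguments are then lists whose lengths are in $r^\D$. The elements of the lists serve only to bring about failure.

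\paragraph{Failure.}
Use the selection rule that prefers, in this order: a literal $\neg\p{eq}(v,v)$; a ground negative literal; the leftmost positive literal other than a $\p{run}$-atom; a $\p{run}$-atom of least level. Each level is completed in finitely many steps. The tree is finitely branching, so it suffices to show that every branch for an unsolvable $Q^e$ fails.

Suppose that some branch does not fail. Some arguments of $Q^e$ become lists (ending in $[\,]$) along it. These include all parameters. Replace each of them by its length, obtaining a constraint $Q'$. It is an instance of $Q$, so it is unsolvable.

A go case of level $n$ gives some argument more than $n$ entries. So an atom all of whose arguments become lists must use a stop case. Hence the atoms of $Q'$ without variables hold in $\D$. Split the other atoms into components connected by shared variables. One component is unsolvable. It equals $Q_n$ for some $n$ exceeding all the lengths.

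The atoms of this component never use a stop case, so each uses a go case at level $n$. In that case, $I$ is exactly the set of positions that were replaced, and the $d_j$ are their lengths. The entry at level $n$ of each remaining variable begins with the number of the candidate used. By connectedness, all the atoms use the same candidate.

Consider the moment when the first $\p{run}$-atom of level $n+1$ is selected. Each pair in the lists $\Delta$ now consists of different terms, since otherwise the branch would fail. Assign to each variable of $Q_n$ the label in its entry at level $n$. Replace the finitely many terms used as names injectively by numbers, keeping the numerals. The labels of each atom are then similar to the tuple $\bar\lambda$ of its case. So $Q_n$ has a solution in the candidate, contrary to the definition of candidates. This proves Theorem~\ref{th:constr}. \qed

\section{Domains with addition}

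A \emph{domain with addition} is one in which $D$ is an abelian group and $x+y=z$ is among the relations. The other relations are arbitrary. We show that on such a domain all abstractions can be replaced by computing modulo $1$.

Let $\TT=\mathbb{R}/\ZZ$. For $t\in\TT^k$, let $\|t\|$ be the largest distance of a coordinate from $0$. A \emph{Bohr neighbourhood} in an abelian group $G$ is a set $\{\,x\mid\|\chi(x)\|<\varepsilon\,\}$, where $\chi\colon G\to\TT^k$ is a homomorphism and $\varepsilon>0$. A set $X\subseteq G$ is \emph{Bohr closed} if for each $b\notin X$ some Bohr neighbourhood is disjoint from $X-b$.

The main step is the following lemma, proved in the supplementary material. A \emph{seminorm} on $G$ is a function $\rho\geq0$ with $\rho(0)=0$, $\rho(-x)=\rho(x)$ and $\rho(x+y)\leq\rho(x)+\rho(y)$.

\begin{lemma}\label{lem:avg}
Let $h$ be a labelling of an abelian group $G$, with $k$ colours and width $w$. Let $R\subseteq G$. Assume that no triple $h(x,y,x+y)$ is similar to a triple $h(x',y',x'+y'+d)$ with $d\in R$. Then $G$ has a seminorm $\rho$ such that
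\begin{enumerate}
\item $\rho(d)\geq1/2$ for all $d\in R$;
\item for each rational $\varepsilon>0$, $G$ splits into at most $B(k,w,\varepsilon)$ parts, with $\rho(x-y)<\varepsilon$ whenever $x,y$ are in the same part.
\end{enumerate}
Here $B$ is a computable function that does not depend on $G$, $h$ or $R$.
\end{lemma}

The proof averages over the group, in the spirit of the theorem of Bogolyubov and F{\o}lner (F{\o}lner 1954). It treats equality tests as inner products, as is done by Hambardzumyan et al.\ (2023).

Let $Q$ be a constraint $r_1(\bar u_1),\ldots,r_q(\bar u_q)$. Let $\bar u$ be the concatenation of the tuples $\bar u_j$, and let $M$ be its length. Put
\[
X_Q=\{\,\bar d-\bar u\sigma\mid \bar d\in r_1^\D\times\cdots\times r_q^\D,\ \sigma\text{ maps the variables of $Q$ into } D\,\}\subseteq D^M .
\]
This set is definable, and $0\in X_Q$ iff $Q$ is solvable.

\begin{lemma}\label{lem:diff}
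Let $h$ be a finite colouring of $D$ such that $h(\bar x)=h(\bar y)$ implies $\bar x-\bar y\notin X_Q$. Then $h$, with the relations $h(r^\D)$, refutes $Q$.
\end{lemma}

\begin{proof}
A solution in this abstraction gives a tuple $\bar d\in r_1^\D\times\cdots\times r_q^\D$ with the assigned colours. Let $\sigma$ map each variable to the entry of $\bar d$ at its first occurrence. Then $h(\bar d)=h(\bar u\sigma)$ and $\bar d-\bar u\sigma\in X_Q$, a contradiction.
\end{proof}

\begin{theorem}[Abstractions, domains with addition]\label{th:bohr}
For a domain with addition the following are equivalent.
\begin{enumerate}
\item It has enough abstractions.
\item Every definable set is Bohr closed.
\item It has enough finite abstractions.
\end{enumerate}
In particular, they hold if the domain has a solver under any representation.
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $X\subseteq G=D^m$ be definable, $b\notin X$, and $R=X-b$. The sets
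\[
Y_0=\{(x,y,x+y)\mid x,y\in G\},\qquad Y_1=\{(x,y,x+y+d)\mid x,y\in G,\ d\in R\}
\]
are definable and disjoint. Take the labelling from Lemma~\ref{lem:sep}, and label an element of $G$ by combining the labels of its coordinates. Lemma~\ref{lem:avg} gives a seminorm $\rho$.

The pseudometric $\rho(x-y)$ is invariant and totally bounded. So its Hausdorff completion is a compact abelian group. The continuous characters of such a group separate its points (Hewitt and Ross 1963). By compactness, $\{x\mid\rho(x)<1/2\}$ contains a Bohr neighbourhood. This neighbourhood is disjoint from $R$.

$2\Rightarrow3$. Let $Q$ be unsolvable. Some Bohr neighbourhood in $D^M$, given by $\chi$ and $\varepsilon$, is disjoint from $X_Q$. Let $\iota_j\colon D\to D^M$ be the embedding as the $j$-th coordinate. Split the torus into finitely many cells of diameter below $\varepsilon/M$. Colour $d$ by the cells of $\chi(\iota_1 d),\ldots,\chi(\iota_M d)$. Tuples $\bar x,\bar y$ with the same colours satisfy $\|\chi(\bar x-\bar y)\|<\varepsilon$, so Lemma~\ref{lem:diff} applies.

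$3\Rightarrow1$ is trivial. The last claim follows from Theorem~\ref{th:nec}.
\end{proof}

Parity, as in Example~\ref{ex:odd}, is typical of the tests that can be used together with their negation.

\begin{corollary}
Let a domain with addition have a solver. If $X\subseteq D^m$ and its complement are both definable, then $X$ is a union of cosets of a subgroup of finite index. In particular, no domain with addition and $\neq$ has a solver.
\end{corollary}

\begin{proof}
The definable set $\{x-y\mid x\in X,\ y\notin X\}$ does not contain $0$. So it is disjoint from a Bohr neighbourhood $U$. Hence $X$ is invariant under the subgroup generated by $U$. Finitely many translates of $U$ cover $D^m$, so the subgroup has finite index.

For the last claim, equality is defined by $x+0=y$. It is a subgroup of infinite index in $D^2$.
\end{proof}

\begin{theorem}[Elimination of negation]\label{th:elim}
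If a computable domain with addition has a solver under a computable representation, then it has a definite solver under some representation.
\end{theorem}

\begin{proof}
Take an effective sequence from Theorem~\ref{th:main}. It gives condition (A) of Theorem~\ref{th:constr}. We verify (B) with width $0$.

Given an unsolvable $Q$, write down constraints defining the sets $Y_0,Y_1$ above for $R=X_Q$. Search the sequence for an abstraction that refutes their conjunction. By the proof of Lemma~\ref{lem:sep}, this gives the numbers $k,w$ of a labelling of $D^M$ to which Lemma~\ref{lem:avg} applies.

Split $D^M$ as in that lemma, with $\varepsilon=1/(2M)$. Colour $d\in D$ by the parts containing $\iota_1d,\ldots,\iota_Md$. Tuples $\bar x,\bar y$ with the same colours satisfy $\rho(\bar x-\bar y)<1/2$. By Lemma~\ref{lem:diff}, $Q$ is refuted by a finite abstraction with $B(k,w,\varepsilon)^M$ colours, some of them possibly unused.
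\end{proof}

\section{Construction of solvers, linear arithmetic}

For linear arithmetic the conditions can be read off each relation separately, and all the variants of the problem have the same answer.

\begin{theorem}[Linear arithmetic]\label{th:arith}
Let $\D$ be $(\ZZ,+)$ with finitely many relations of Presburger arithmetic, or $(\QQ,+)$ with finitely many Boolean combinations of rational linear inequalities. The following are equivalent.
\begin{enumerate}
\item $\D$ has a solver under some representation.
\item $\D$ has a definite solver under a computable representation.
\item Each relation of $\D$ is a finite union of
\begin{itemize}
\item cosets of subgroups of $\ZZ^m$, in the case of $\ZZ$;
\item sets given by finite conjunctions of bounds $a\leq\ell(\bar x)\leq b$, with $a,b\in\QQ$ and $\ell$ a rational linear form, in the case of $\QQ$.
\end{itemize}
\end{enumerate}
\end{theorem}

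\begin{proof}
We use standard facts on rational polyhedra (Schrijver 1986). The nonempty sets given by two-sided bounds are exactly the sets $K+V$, where $K$ is a polytope and $V$ a linear subspace. In one direction, $V$ is the common kernel of the forms. In the other, $K+V$ is the preimage of a polytope in $\QQ^m/V$, on which every linear form is bounded.

$2\Rightarrow1$ is trivial.

$1\Rightarrow3$. By Theorem~\ref{th:bohr}, each relation $X$ is Bohr closed. For each Bohr neighbourhood, the pigeonhole principle gives an $N$ such that, for every $v$, one of $v,2v,\ldots,Nv$ lies in the neighbourhood. Hence:
\[
\text{if for each $N$ there is $v$ with } b+v,\ldots,b+Nv\in X,\ \text{ then } b\in X. \tag{$*$}
\]
In particular, $x+\NN v\subseteq X$ implies $x-v\in X$, and so $x+\ZZ v\subseteq X$.

Over $\ZZ$, the set $X$ is a finite union of sets $L=b+\NN p_1+\cdots+\NN p_s$ (Ginsburg and Spanier 1966, applied in each orthant). Put $v=p_1+\cdots+p_s$. Since $L+\NN v\subseteq L$, the set $X$ contains $L+\ZZ v=b+\ZZ p_1+\cdots+\ZZ p_s$. So $X$ is the union of these cosets.

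Over $\QQ$, the set $X$ is a finite union of nonempty sets $C$, each given by a conjunction of strict and non-strict inequalities. Let $b$ satisfy the non-strict versions of these inequalities, and let $x\in C$. Then $b+t(x-b)\in C$ for $0<t\leq1$. By $(*)$ with $v=(x-b)/N$, we get $b\in X$. So $X$ is a finite union of closed polyhedra. Each has the form $L=K+\mathrm{cone}(p_1,\ldots,p_s)$ with a polytope $K$. With $v=p_1+\cdots+p_s$, the set $X$ contains $L+\ZZ v=K+\mathrm{span}(p_1,\ldots,p_s)$, as required.

$3\Rightarrow2$. We give colourings $h_n$ ($n\geq1$), use the relations $h_n(r^\D)$, and apply Lemma~\ref{lem:diff} and Theorem~\ref{th:main}. Let $Q$ be unsolvable.

Over $\ZZ$, put $h_n(d)=d\bmod n$. The images of cosets are computable. The set $X_Q$ is a finite union of cosets $a+H$ with $a\notin H$. The group $\ZZ^M/H$ is finitely generated, so $a\notin H+n\ZZ^M$ for some $n$. If $n$ is a common multiple of these numbers, then $X_Q$ is disjoint from $n\ZZ^M$. So $h_n$ refutes $Q$.

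Over $\QQ$, put $h_n(d)=\lfloor nd\rfloor\bmod n^2$. This has period $n$. If $V$ has an integer basis $p_1,\ldots,p_s$, then $K+V$ has the same image as the polytope $K+\sum_i[0,n]p_i$. That image is found by finitely many linear feasibility tests. So the sequence is effective.

The set $X_Q$ is a finite union of sets $K+V$ not containing $0$. For each of them there is a linear form $\ell$ with integer coefficients that vanishes on $V$ and maps $K$ into an interval $[1,c]$. If $h_n(\bar x)=h_n(\bar y)$, then each coordinate of $\bar x-\bar y$ is within $1/n$ of a multiple of $n$. For large $n$, the value $\ell(\bar x-\bar y)$ is therefore at distance less than $1$ from a multiple of $n$, and lies outside $[1,c]$. So $h_n$ refutes $Q$ for all large $n$.
\end{proof}

\begin{example}
Systems of linear equations and congruences over $\ZZ$ have a definite solver. It keeps with each integer a list of its residues. The domain $(\QQ,+,[0,1])$, which expresses feasibility of linear programs with bounded variables, also has a definite solver. If $[0,1]$ is replaced by $(0,1]$, by $[0,\infty)$ or by $\QQ\setminus\{0\}$, then no normal program is a solver under any representation.
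\end{example}

\section{Conclusions}

Semi-completeness can be obtained by local reasoning about clauses. Completeness for unsolvable conjunctions is a different matter, and for many decidable domains no program has it. We have characterized the computable domains for which it can be achieved with a computable representation. The construction needs only one kind of negative literal, a delayed disequality.

The results show where an external constraint solver is indispensable. Unbounded linear inequalities require one, and so does addition with disequality. Linear equations with bounded non-strict inequalities do not. These limits belong to finite failure. Under the well-founded semantics, any definite program that defines exactly $S_e$ makes all unsolvable constraints false.

We make no claim about efficiency. On a solvable constraint, the constructed program may have an infinite tree, or floundered branches. We do not know whether the representation in Theorem~\ref{th:elim} can always be chosen computable.

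\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Apt, K.~R. and Bol, R.~N. 1994. Logic programming and negation: A survey. \emph{J. Logic Programming} 19/20, 9--71.
\item Bodirsky, M., Bodor, B. and Marimon, P. 2025. Taking model-complete cores. arXiv:2512.21278.
\item Bruynooghe, M., Vandecasteele, H., de Waal, D.~A. and Denecker, M. 1999. Detecting unsolvable queries for definite logic programs. \emph{J. Functional and Logic Programming}. arXiv:cs/0003067.
\item Clark, K.~L. 1978. Negation as failure. In \emph{Logic and Data Bases}. Plenum, 293--322.
\item Drabent, W. 2025. On systematic construction of correct logic programs. arXiv:2508.16782.
\item F{\o}lner, E. 1954. Generalization of a theorem of Bogoliouboff to topological abelian groups. \emph{Math. Scand.} 2, 5--18.
\item Ginsburg, S. and Spanier, E.~H. 1966. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 285--296.
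\item Hambardzumyan, L., Hatami, H. and Hatami, P. 2023. Dimension-free bounds and structural results in communication complexity. \emph{Israel J. Math.} 253, 555--616.
\item Harms, N., Wild, S. and Zamaraev, V. 2022. Randomized communication and implicit graph representations. In \emph{Proc. STOC}.
\item Hewitt, E. and Ross, K.~A. 1963. \emph{Abstract Harmonic Analysis I}. Springer.
\item Jaffar, J. and Lassez, J.-L. 1987. Constraint logic programming. In \emph{Proc. POPL}, 111--119.
\item Kiselyov, O., Byrd, W.~E., Friedman, D.~P. and Shan, C. 2008. Pure, declarative, and constructive arithmetic relations. In \emph{Proc. FLOPS}, LNCS 4989, 64--80.
\item Kunen, K. 1987. Negation in logic programming. \emph{J. Logic Programming} 4, 289--308.
\item Maher, M.~J. 1988. Complete axiomatizations of the algebras of finite, rational and infinite trees. In \emph{Proc. LICS}, 348--357.
\item Schrijver, A. 1986. \emph{Theory of Linear and Integer Programming}. Wiley.
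\item T\"arnlund, S.-{\AA}. 1977. Horn clause computability. \emph{BIT} 17, 215--226.
\item Taylor, W. 1969. Atomic compactness and graph theory. \emph{Fund. Math.} 65, 139--145.
\item Walsberg, E. 2021. Notes on trace equivalence. arXiv:2101.12194.
\end{list}

\newpage
\section*{Supplementary material}

We prove Lemmas~\ref{lem:extract}, \ref{lem:safe} and \ref{lem:avg}.

\subsection*{Proof of Lemma~\ref{lem:extract}}

The general case and the definite case are treated together. The label of a term will describe its upper part. The main task is to turn labels that satisfy each atom separately into terms that satisfy all the atoms at once.

\paragraph{The abstractions.}
Fix $n$. Describe each $N_n(r)$ by a Boolean combination of patterns, or by a union of patterns in the definite case. Call these patterns \emph{listed}. Let $\Sigma$ be a finite set of function symbols containing those of the listed patterns.

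A \emph{path} is a word over the pairs $(f,i)$, where $f\in\Sigma$ and $1\leq i\leq\mathrm{arity}(f)$. The subterm $t/p$ is given by $t/\epsilon=t$ and $f(t_1,\ldots,t_m)/(f,i)p=t_i/p$. It is undefined otherwise. The \emph{symbol} of $t$ at $p$ is the main symbol of $t/p$ if that is in $\Sigma$, and $*$ otherwise.

For $k\in\NN$ we define a label $\ell_k(t)$. Its colour records the paths of $t$ of length at most $k$, with their symbols. The rest depends on the case.
\begin{itemize}
\item In the general case, identify ground terms with numbers. The label has one name for each word $p$ of length at most $k$. The name is $t/p$ if this is defined, and $t$ otherwise.
\item In the definite case there are no names. For a nonempty path $v$, let $\beta_t(v)$ be the parity of the largest $j$ such that $t/v^j$ is defined. The colour also records the bits $\beta_{t/p}(v)$ for $|p|,|v|\leq k$. Note that
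\[
\beta_t(v)\neq\beta_{t/v}(v)\quad\text{whenever $t/v$ is defined.}\tag{$\dagger$}
\]
\end{itemize}
The abstraction $\alpha_{n,\Sigma,k}$ labels $d$ by $\ell_k(e(d))$. Its relation for $r$ is the closure of $\ell_k(N_n(r))$ under similarity. It is an abstraction because the atoms of $S_e$ are true, and so are not false in $\Phi^n$.

These abstractions form an effective sequence when $e$ is computable. In the general case, the tuples of terms whose labels lie in a given similarity class are first-order definable in $\HU$, and (K2) applies. In the definite case, $(\dagger)$ shows that $\ell_k(f(t_1,\ldots,t_m))$ can be computed from $f$ and the labels $\ell_k(t_i)$. So we can compute the finite set of labels of all ground terms, and then the labels of the instances of each pattern.

\paragraph{Passing to the limit.}
Let $Q^e$ be false. By (K1) choose $n$ such that $Q^e$ has no solution in the relations $N_n(r)$. Let $\Sigma$ also contain the symbols of $Q^e$. Suppose that no $\alpha_{n,\Sigma,k}$ refutes $Q$.

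A solution at depth $k$ assigns labels to the arguments of $Q$, including the parameters. Up to similarity there are finitely many such assignments. A solution at depth $k+1$ truncates to one at depth $k$. K\"onig's lemma gives a compatible sequence of similarity classes.

Its limit assigns a \emph{named tree} $T_u$ to each argument $u$. This is a possibly infinite term over $\Sigma\cup\{*\}$, with $*$ a constant, in which each node has a name. In the general case, the names are numbers that satisfy exactly the equalities given by the sequence. In the definite case, the name of a node is the function giving its bit for each $v$. The trees have the following properties.
\begin{enumerate}
\item For a parameter $d$, the tree $T_d$ without its names is the term $e(d)$.
\item For each atom $r(u_1,\ldots,u_m)$ of $Q$ and each $k$, there is a \emph{$k$-witness} $\bar t\in N_n(r)$. To depth $k$, it has the paths and symbols of $T_{u_1},\ldots,T_{u_m}$. In the general case, two of its subterms at depth at most $k$ are equal iff the corresponding names are equal. In the definite case, it has the same bits for $|p|,|v|\leq k$.
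\item No name occurs twice on a branch of $T_u$.
\end{enumerate}
Property 3 follows from property 2. In the general case, a term differs from its proper subterms. In the definite case, use $(\dagger)$.

\paragraph{A model of CET.}
Consider all named trees in which no name occurs infinitely often on a branch. Write $T\approx T'$ if the trees have the same paths and symbols, and their names differ at only finitely many nodes, none of which has the symbol $*$. Let $\A$ be the set of equivalence classes. A symbol $f\in\Sigma$ acts on $\A$ by adding a root with an arbitrary name.

These operations are well defined and injective, and have disjoint ranges. They create no cycles. For if $T\approx T/v$ with $v$ nonempty, then all $v^j$ are paths of $T$, and the names at $v^j$ and $v^{j+1}$ agree for all large $j$. This is excluded. So $\A$ satisfies CET for $\Sigma$. By property 1, the class of $T_d$ is the value of $e(d)$ in $\A$.

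Say that a tuple of trees \emph{matches} a pattern if it is a value of the pattern in $\A$. This means that the symbols agree at the non-variable positions, and the subtrees at the positions of each variable are equivalent. Fix an atom $r(\bar u)$ of $Q$.

In the definite case, some listed pattern of $N_n(r)$ contains $k$-witnesses for infinitely many $k$. Equal subterms have equal symbols and bits. So the subtrees at the positions of each variable of the pattern are identical, and the trees of the atom match it.

In the general case, let $S,S'$ be subtrees of the trees of the atom. We claim that $S\approx S'$ iff their roots have the same name. If the names are the same, the corresponding subterms of all sufficiently deep witnesses are equal, so $S=S'$. Conversely, let $S\approx S'$. Choose a depth $j$ below all nodes at which their names differ. In a sufficiently deep witness, the two corresponding subterms have the same symbols above depth $j$. They also have the same subterms at depth $j$ and at the positions of $*$. So they are equal, and the roots have the same name. By the claim, the trees of the atom match exactly those listed patterns that contain a sufficiently deep witness.

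\paragraph{Back to terms.}
For each atom $r(\bar v)$ of $Q^e$, and each listed pattern $\bar s$ of $N_n(r)$ matched by its trees, write the equations $\bar v=\bar s$ with fresh variables in $\bar s$. This system has a solution in $\A$ that extends the assignment of trees. The steps of the unification algorithm are valid in every model of CET. So the system has a most general unifier $\theta$, and the solution in $\A$ factors through $\theta$.

It follows that $\bar v\theta$ is an instance of exactly those listed patterns of $N_n(r)$ that its trees match. Replace the variables of $Q^e\theta$ by distinct constants outside $\Sigma$. This does not change which listed patterns a tuple is an instance of. The resulting ground tuple of each atom $r(\bar v)$ therefore lies in $N_n(r)$. This contradicts the choice of $n$. \qed

\subsection*{Proof of Lemma~\ref{lem:safe}}

Let $F$ be a finite set of true ground atoms. Let $\Sigma$ be a finite set of function symbols containing those of $P$ and $F$, and let $c\notin\Sigma$ be a constant. For a ground term or atom $t$, obtain $t^\circ$ by replacing with $c$ each maximal subterm whose main symbol is outside $\Sigma$. Put $e^\circ(d)=e(d)^\circ$.

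We build a definite program $P_{F,\Sigma}$. Replace each negative literal $\neg p(\bar u)$ of $P$ by $\tilde p(\bar u)$, where $\tilde p$ is new. Let $k$ exceed the depths of all terms in $F$. For each ground tuple $\bar t$ over $\Sigma\cup\{c\}$ with $p(\bar t)\notin F$, replace the subterms at depth $k$ by distinct variables, and add the result as a fact for $\tilde p$. Up to renaming there are finitely many such facts. None of them applies to a tuple $\bar t$ with $p(\bar t)\in F$.

If $A$ is true in $\Phi^n$ for $P$, then $A^\circ$ is true for $P_{F,\Sigma}$. This follows by induction on $n$. The map $\circ$ sends ground instances of a clause to ground instances of that clause. If a body literal $\neg B$ is true, then $B\notin F$. Hence $B^\circ\notin F$, and one of the new facts applies. So Lemma~\ref{lem:extract} applies to $P_{F,\Sigma}$ and $e^\circ$, and gives finite abstractions. Collect them for all $F$ and $\Sigma$. The true atoms can be enumerated, so the resulting sequence is effective if $e$ is computable.

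Now let $Q^e$ fail safely. Let $F$ consist of the atoms $A$ such that $\neg A$ is selected in a leaf of the failed tree. They are ground and true. Let $\Sigma$ also contain the symbols of $Q^e$, so that $Q^{e^\circ}=Q^e$. Follow the same tree with $P_{F,\Sigma}$, selecting the atoms for $\tilde p$ only at those leaves. This gives a finitely failed SLD-tree. So $Q^{e^\circ}$ is false for $P_{F,\Sigma}$, and one of the abstractions refutes $Q$. \qed

\subsection*{Proof of Lemma~\ref{lem:avg}}

Every abelian group has an invariant mean (Hewitt and Ross 1963). This is a positive linear functional $\E$ on the bounded real functions on $G$, which is invariant under translations and satisfies $\E 1=1$. We write $\E_x f(x)$, and use $[\,\cdot\,]$ for truth values $0,1$. The order of two means is never exchanged below. By adding a constant name we may assume $w\geq1$.

\paragraph{Removing one argument.}
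Put $\delta=1/(8w)$. Call a name \emph{frequent} if $\E_x[\text{it occurs in }h(x)]>\delta$, and \emph{rare} otherwise. There are at most $8w^2$ frequent names. The \emph{shade} of a label is its class under the permutations that fix all frequent names. The number of shades has a bound computable from $k$ and $w$. Let $s(x)$ be the shade of $h(x)$.

For a shade $s$ and $y,z\in G$, take a label $\lambda$ of shade $s$ that shares no rare name with $h(y)$ or $h(z)$. Put $F_s(y,z)=1$ if $(\lambda,h(y),h(z))$ is similar to some triple $h(x',y',x'+y')$, and $F_s(y,z)=0$ otherwise. The choice of $\lambda$ does not matter. Put
\[
\varphi_s(t)=\E_y F_s(y,y+t).
\]

Fix $x$ and $d$. The label $h(x)$ has at most $w$ rare names. By invariance, the set of $y$ for which $h(y)$ or $h(x+y+d)$ contains one of them has mean at most $2w\delta=1/4$. For all other $y$ we may take $\lambda=h(x)$ in the definition of $F_{s(x)}(y,x+y+d)$. Therefore
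\[
\varphi_{s(x)}(x)\geq 3/4,\qquad \varphi_{s(x)}(x+d)\leq 1/4\quad\text{for } d\in R.
\]
Define
\[
\rho(d)=\Bigl(\E_x\sum_s\bigl(\varphi_s(x+d)-\varphi_s(x)\bigr)^2\Bigr)^{1/2}.
\]
For $d\in R$ the sum is at least $1/4$ at every $x$, so $\rho(d)\geq1/2$.

Let $L$ be the Hilbert space obtained from the bounded functions on $G$, with the inner product $\E_x f(x)g(x)$, by factoring out the null vectors and completing. By invariance, $\rho(d-d')$ is the distance between the tuples $(\varphi_s(\cdot+d))_s$ and $(\varphi_s(\cdot+d'))_s$ in a finite power of $L$. So $\rho$ is a seminorm.

\paragraph{Total boundedness.}
The value $F_s(y,z)$ depends only on $s(y)$, on $s(z)$, and on which names of $h(y)$ equal which names of $h(z)$. Consider a condition that fixes $s(y)$ and $s(z)$ and demands some of these equalities. It has the form $a(y)=b(z)$, for maps $a,b$ from $G$ into some set $\Omega$. The maps return the tuples of names to be compared, or two different dummy values if the shades are wrong. By inclusion and exclusion, $F_s$ is a sum of functions $\pm[a(y)=b(z)]$. Their number has a bound computable from $k$ and $w$.

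It thus suffices to consider one function $\varphi(t)=\E_y[a(y)=b(y+t)]$. We show that, for each rational $0<\eta<1$, its translates are covered by a computable number of balls of radius $2\eta$ in $L$.

Let $H$ be the Hilbert space obtained, in the same way as $L$, from the bounded maps $G\to\ell^2(\Omega)$ with the inner product $\E_y\langle u(y),v(y)\rangle$. Let $u_x(y)$ be the basis vector of $a(y-x)$, and let $v_d(y)$ be the basis vector of $b(y+d)$. Then $u_x$ and $v_d$ are unit vectors of $H$. By invariance,
\[
\langle u_x,v_d\rangle=\E_y[a(y-x)=b(y+d)]=\varphi(x+d).
\]
Define $T\colon H\to L$ by $(Tv)(x)=\langle u_x,v\rangle$. For orthonormal vectors $e_1,\ldots,e_j$, Bessel's inequality gives
\[
\sum_i\|Te_i\|^2=\E_x\sum_i\langle u_x,e_i\rangle^2\leq1 .
\]
So $T$ is a Hilbert--Schmidt operator, and the squares of its singular values sum to at most $1$. At most $\eta^{-2}$ singular values exceed $\eta$. Hence the image of the unit ball lies within distance $\eta$ of the unit ball of a subspace of dimension at most $\eta^{-2}$. It is therefore covered by at most $(3/\eta)^{\eta^{-2}}$ balls of radius $2\eta$. This image contains all the translates $\varphi(\cdot+d)=Tv_d$.

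Finally, choose $\eta$ small enough in terms of $\varepsilon$, the number of shades and the number of summands. Classify each $d\in G$ by the first ball containing its translate, for each summand of each $\varphi_s$. This gives the required partition, and a computable bound $B(k,w,\varepsilon)$ on its size. \qed

\end{document}
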